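# The Exact Order of the Average Risk of Conditional Mean Estimators in Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a regular parameter value, the posterior mean and the maximum likelihood estimator agree to first order. Their mean squared errors averaged over the prior can behave very differently, because the average may be dominated by parameters at which identification nearly fails. We determine the order of this average for the posterior mean. Consider an i.i.d. model that is analytic in a chi-square norm on a compact subanalytic parameter set, with a subanalytic prior and a bounded subanalytic target. Without any identification or rank condition, the Bayes risk either decays faster than every power of $n$ or has exact order $n^{-\lambda_0}(\log n)^{\lambda_1}(\log\log n)^{\lambda_2}\cdots$, with finitely many rational exponents. In the second case, the same order is attained by conditioning on a finite vector of bounded sample moments that depends on neither the prior nor the target.

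We also compute average risks in three problems, for prior densities bounded above and away from zero. In unit-variance normal mixtures with $k$ components and bounded locations, the mixing distribution has average Wasserstein risk of order $n^{-k/(4k-2)}$. For $k=2$, the posterior mean of the ordered locations has average squared error of order $n^{-1/2}(\log n)^{3/2}$, whereas that of maximum likelihood is at least of order $n^{-1/4}$. For Gaussian GARCH(1,1), on a compact stationary region that includes a zero ARCH coefficient, the order is $n^{-1/2}$.

**Keywords:** Bayes risk, conditional mean estimation, finite mixture, summary statistic, weak identification

**JEL Classification:** C11, C13, C22

## 1 Introduction

The posterior mean minimizes squared error averaged over the prior. Its large sample theory, however, is usually stated at one fixed parameter value. This paper is about the average.

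Let $T_n$ be a statistic computed from a sample of size $n$, let $\Pi$ be a prior for $\theta$, and let $\psi(\theta)$ be the quantity of interest. The conditional mean estimator (CME) is $E[\psi|T_n]$. Its average risk, or Bayes risk, is
$$R_n=\int E_\theta\big|E[\psi|T_n]-\psi(\theta)\big|^2\,d\Pi(\theta).\tag{1.1}$$

Cheng, Gao and Phillips (2016) ask how the CME changes as $n$ grows and how it compares with the maximum likelihood estimator (MLE). Their theory makes the two equivalent to first order. Their simulations draw $\theta$ from the prior, and so bear on averages such as (1.1). The estimators perform alike in five of their six designs. The exception is the GARCH(1,1) model
$$y_t=\sigma_te_t,\qquad \sigma_t^2=\omega+\alpha y_{t-1}^2+\beta\sigma_{t-1}^2 .\tag{1.2}$$
There, at $n=1200$, they report a mean squared error for $(\alpha,\beta)$ of 0.0102 for the CME and 0.0184 for the MLE.

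In model (1.2), $\beta$ is unidentified when $\alpha=0$. That set has prior probability zero, but its shrinking neighbourhoods can dominate (1.1). This raises three questions. What is the order of $R_n$ when identification fails somewhere? Can a summary of fixed dimension attain that order? Does the MLE attain it?

For regular models, the theory of Bayes estimators is given by Ibragimov and Has'minskii (1981). Creel, Gao, Hong and Kristensen (2015), Li and Fearnhead (2018) and Frazier, Martin, Robert and Rousseau (2018) studied conditioning on summaries under identification and rank conditions. Andrews and Cheng (2012) derived limit distributions under weak identification. Watanabe (2009) obtained the asymptotics of the marginal likelihood and the prediction error in singular analytic models, at a fixed true distribution. Wu and Verdú (2011) studied the small-noise Bayes risk of a directly observed signal. For finite mixtures, Heinrich and Kahn (2018) and Wu and Yang (2020) found minimax rates, and Nguyen, Le, Rinaldo and Ho (2026) gave rates that depend on the separation of the components. We know of no earlier result that determines the order of (1.1) for general singular models, or the average rates in the examples below.

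Our contributions are the following.

(i) For analytic models (Assumption 2), we show that finitely many bounded sample moments reproduce the full-sample Bayes risk for every prior, up to constant factors in the risk and the sample size.

(ii) When the prior and the target are also subanalytic (Assumption 3), we prove that $R_n$, unless it decays faster than every power, is within constant factors of a product of rational powers of $n$ and its iterated logarithms.

(iii) For prior densities bounded above and away from zero, we find the orders for normal location mixtures with bounded locations and for Gaussian GARCH(1,1) on a compact stationary region. In the two-component mixture, the MLE loses a power of $n$.

Section 2 defines the estimator and a Gaussian benchmark. Section 3 states the general theory. Section 4 gives examples, including mixtures, and Section 5 treats GARCH. Section 6 concludes. The theorems are proved in the Appendix.

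## 2 Conditional mean estimation

Let $P_{n,\theta}$ be the law of $T_n$, for $\theta\in\Theta\subset\mathbb R^d$. The posterior is the exact conditional law of $\theta$ given $T_n$, and $T_n$ may be the whole sample. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c$ and $C$. For sequences, this is required only for large $n$.

In practice the CME is replaced by an average $\hat\psi_{mn}=m^{-1}\sum_{j=1}^m\psi(\theta_{jn})$ of simulated draws. Suppose that, given $T_n$, the draws are independent of the true parameter and each follows the posterior, as in a stationary Markov chain. Orthogonality and Jensen's inequality give
$$R_n\le E|\hat\psi_{mn}-\psi(\theta)|^2\le 2R_n .\tag{2.1}$$
Every order that we obtain for $R_n$ therefore holds for $\hat\psi_{mn}$, uniformly in $m\ge1$.

The results also have a frequency interpretation. If $\Pi$ has a density bounded above and away from zero, then $R_n$ is comparable to the smallest possible value of $\int_\Theta E_\theta|\hat\psi-\psi(\theta)|^2d\theta$. The CME under any such prior attains this order.

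Our benchmark is a single Gaussian observation of a binding function $b:\Theta\to\mathbb R^N$. For $r>0$, put
$$M(r)=E\big|\psi(\theta)-E[\psi(\theta)\,|\,b(\theta)+rZ]\big|^2,\tag{2.2}$$
where $\theta\sim\Pi$ and $Z\sim N(0,I_N)$ are independent. The function $M$ is nondecreasing.

## 3 Asymptotic properties

Write KL for Kullback–Leibler divergence. *Subanalytic* will mean globally subanalytic. Such sets are built from polynomials and analytic functions restricted to compact cubes, using inequalities, Boolean operations and projections. A function is subanalytic if its graph is; see van den Dries and Miller (1996).

**Assumption 1.** There are a measurable $b:\Theta\to\mathbb R^N$ and a constant $A\ge1$ such that, for all $n,\theta,\theta'$:

(i) $\mathrm{KL}(P_{n,\theta}\|P_{n,\theta'})\le A\big(1+n|b(\theta)-b(\theta')|^2\big)$;

(ii) some estimator $\hat b_n(T_n)$ satisfies $P_{n,\theta}\big(\sqrt n|\hat b_n-b(\theta)|\ge t\big)\le Ae^{-t^2/A}$ for all $t>0$.

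**Assumption 2.** The observations are i.i.d. with density $p_\theta$ relative to a $\sigma$-finite measure $dx$, and $\Theta$ is compact. There is a function $q>0$ with $p_\theta\ge q$ for all $\theta\in\Theta$. The map $\theta\mapsto p_\theta$ extends to a real-analytic map from a neighbourhood of $\Theta$ into $L^2(dx/q)$.

**Assumption 3.** The functions $b$ and $\psi$ are bounded and subanalytic. The prior satisfies $c\Pi_0\le\Pi\le C\Pi_0$, where $\Pi_0$ is the image under a subanalytic map of the uniform law on a bounded subanalytic set of positive volume.

Assumption 1 says that $T_n$ reveals $b(\theta)$ at the root-$n$ scale and no more. It does not require $b$ to be injective or to have full rank, and it allows dependent data. Assumption 2 is a primitive sufficient condition, as Theorem 1 shows. Assumption 3 covers priors comparable to a bounded subanalytic density, with or without finitely many point masses. Admissible targets include coordinates, ordered coordinates and indicators of subanalytic hypotheses.

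**Theorem 1.** *(i) Under Assumption 1 there is $C=C(A,N)$ such that, for every $n$, every prior and every square-integrable $\psi$,*
$$C^{-1}M\big(C^{-1}n^{-1/2}\big)\le R_n\le C\,M\big(Cn^{-1/2}\big).\tag{3.1}$$

*(ii) Under Assumption 2 there is a bounded function $g$, with values in some $\mathbb R^N$, such that Assumption 1 holds with the analytic function $b(\theta)=E_\theta g(X_1)$. It holds both for the full sample and for $\bar g_n=n^{-1}\sum_{i\le n}g(X_i)$.*

Under Assumption 2, the CME given $\bar g_{n'}$ with $n'\ge C^4n$ thus has risk at most $C^2$ times that of the full posterior mean from $n$ observations. This holds for all priors and targets at once. The comparison is multiplicative, so it remains informative however small the risk is.

Let $\log_j$ denote the $j$-fold iterated logarithm.

**Theorem 2.** *(i) Under Assumptions 1 and 3, either $R_n=O(n^{-Q})$ for every $Q$, or there are finitely many rational numbers $\lambda_0\ge0,\lambda_1,\dots,\lambda_J$ such that*
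$$R_n\asymp n^{-\lambda_0}\prod_{j=1}^J(\log_jn)^{\lambda_j}.\tag{3.2}$$
*The alternative that holds, and the exponents, depend only on $(b,\psi,\Pi)$. If the law of $\psi(\theta)$ has infinite support, then (3.2) holds with $\lambda_0\le1$.*

*(ii) Let Assumption 2 hold with $\Theta$ subanalytic, and let $\psi$ and $\Pi$ be as in Assumption 3. Then (i) applies to the full sample and to $\bar g_n$, with the same alternative and the same exponents.*

The Laplace integrals of singular learning theory have order $n^{-\lambda}(\log n)^{m-1}$ with $m$ an integer. The scale in (3.2) has to be larger, as Section 4 shows. Suppose that one region of the parameter space has $\rho$ times the prior mass of another, with $\rho$ large. The posterior then favours the heavier region up to a distance of order $\sqrt{\log\rho/n}$ in $b$. This threshold is familiar from sparse normal means (Donoho, Johnstone, Hoch and Stern, 1992). Here the singularities of the model create the imbalance, even under a flat prior.

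Comte, Lion and Rolin (2000) and Cluckers and Miller (2011) integrate polynomials in subanalytic functions and their logarithms. A Bayes risk also involves quotients and Gaussian kernels, so those results do not apply directly. We first replace the Gaussian kernel by a polynomial penalty for exceeding the threshold above. We then show that subtraction-free expressions in subanalytic functions and logarithms are closed, up to constant factors, under integration and maximization.

## 4 Examples

**Example 1.** Let $X_i\sim N(\theta,1)$, $T_n=\bar X_n$ and $\psi(\theta)=1\{\theta>0\}$. Let $\theta$ equal $U_1$ or $-U_1U_2$ with equal probabilities, where $U_1,U_2$ are independent and uniform on $(0,1)$. Put $r=n^{-1/2}$ and $L=\log(1/r)$.

Since $\psi$ is binary, $R_n\asymp\int\min(f_+,f_-)$, where $f_\pm$ are the subdensities of $\bar X_n$ on the events $\pm\theta>0$. The region $y<0$ contributes $O(r)$. We have $f_+\le1$ everywhere and $f_+\asymp1$ on $[0,1/2]$, while for $y\ge0$,
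$$cLe^{-(y/r+1)^2/2}\le f_-(y)\le CLe^{-y^2/(2r^2)}.$$
Hence $R_n\asymp n^{-1/2}(\log\log n)^{1/2}$. Fractional powers of an iterated logarithm do occur in (3.2).

**Example 2.** Fix $k\ge2$ and $B>0$. Let $X_i$ have density $p_G(x)=\int\phi(x-\mu)\,dG(\mu)$, where $\phi$ is the standard normal density and
$$G=\sum_{j=1}^kw_j\delta_{\mu_j},\qquad \mu_j\in[-B,B].$$
Let the prior density of $(w,\mu)$ be bounded above and away from zero on the product of the simplex and $[-B,B]^k$. Assumption 2 holds. Take $T_n$ to be the full sample or $\bar g_n$. Let $W_1$ be the $L^1$ distance between distribution functions.

**Theorem 3.** *In Example 2, with expectations taken over the prior and the data,*
$$E\,W_1\big(E[G|T_n],G\big)\asymp\inf_{\hat G}E\,W_1(\hat G,G)\asymp n^{-k/(4k-2)}.\tag{4.1}$$

The pointwise rate is $n^{-1/2}$ and the minimax rate is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018). The average rate lies strictly between them. The minimax exponent tends to zero as $k$ grows, whereas the exponent in (4.1) always exceeds $1/4$.

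**Theorem 4.** *In Example 2, let $k=2$ and let $\psi=(\mu_{(1)},\mu_{(2)})$ be the ordered locations. Then*
$$R_n\asymp n^{-1/2}(\log n)^{3/2}.\tag{4.2}$$
*For large $n$, every measurable maximizer $\hat\theta_n$ of the full likelihood over the same parameter set satisfies*
$$\int E_\theta|\psi(\hat\theta_n)-\psi(\theta)|^2\,d\Pi(\theta)\ge c\,n^{-1/4}.\tag{4.3}$$

The model is regular at almost every parameter value, up to relabelling. Nevertheless, the integrated mean squared error of the MLE exceeds that of the CME by a factor of at least $c\,n^{1/4}(\log n)^{-3/2}$. By (2.1), even a single posterior draw has this advantage.

## 5 Application

We return to (1.2), with independent standard normal $e_t$ and initial value $\sigma_1^2=\omega/(1-\beta)$. Fix $0<\omega_0<\omega_1$ and $0<\eta<1$, and put
$$\Theta=\{(\omega,\alpha,\beta):\ \omega_0\le\omega\le\omega_1,\ \alpha,\beta\ge0,\ \alpha+\beta\le1-\eta\}.$$

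**Theorem 5.** *Let the prior density be bounded above and away from zero on $\Theta$. Let $\psi(\theta)=\theta$, and let $T_n$ be the full sample. Then $R_n\asymp n^{-1/2}$.*

Weak identification of GARCH at small $\alpha$ was studied by Ma, Nelson and Startz (2007). Theorem 5 measures its cost on average: the root mean squared error is of order $n^{-1/4}$. No fourth moment condition on the stationary returns is needed.

The lower bound applies to every estimator and uses only that the prior density is bounded below near $\alpha=0$. With our initial value, it therefore covers the prior used for the GARCH simulations of Cheng, Gao and Phillips (2016). Under that prior, no estimator has average squared error $O(1/n)$.

## 6 Conclusions

Under analytic and subanalytic assumptions, the average risk of the conditional mean estimator either decays faster than every power or has the order (3.2), which a fixed finite summary attains. In the two-component normal mixture, this order is better than that of maximum likelihood by a power of $n$.

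We have not determined leading constants, and we have not proved a comparison with the MLE in the GARCH model. The general theory does not cover unit roots, where information accumulates at a different rate.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $\phi_r$ is the $N(0,r^2I_N)$ density. When a sample size is present, $r=n^{-1/2}$.

Data processing applied to an event $E$ gives
$$Q(E)\ge\exp\{-(\mathrm{KL}(P\|Q)+\log2)/P(E)\}.\tag{A.1}$$
This implies the usual *two-point bound*: if the divergence is bounded, the risks of any estimator under $P$ and $Q$ sum to at least a constant times the loss between the two targets.

Squared error adds over coordinates, so we take $\psi$ to be scalar in Theorems 1 and 2.

### Proof of Theorem 1

(i) Put $D=|y-b(\theta)|/r$. Either $|\hat b_n-b(\theta)|\ge rD/2$ or $|y-\hat b_n|\ge rD/2$. So, under $\theta$, the density of $\hat b_n+rZ$ at $y$ is at most
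$$Cr^{-N}e^{-D^2/C}\le C'\phi_{C'r}(y-b(\theta)).$$
Apply the Bayes rule for (2.2) at noise level $C'r$ to $\hat b_n+rZ$. This randomized estimator has average risk at most $C'M(C'r)$, and the CME does no worse.

For the lower bound, let $\hat\psi$ be any estimator. For $y\in\mathbb R^N$, choose $\theta_y$ measurably from a countable set so that $|b(\theta_y)-y|\le\mathrm{dist}(y,b(\Theta))+r$. Let $f(y)$ be a median of $\hat\psi$ under $\theta_y$.

For every $\theta$ we have $|b(\theta_y)-b(\theta)|\le(2D+1)r$. The event $|\hat\psi-\psi(\theta)|\ge|f(y)-\psi(\theta)|$ has probability at least $1/2$ under $\theta_y$. By (A.1) and Assumption 1(i),
$$E_\theta(\hat\psi-\psi(\theta))^2\ge ce^{-CD^2}(f(y)-\psi(\theta))^2 .$$
Multiply by $\phi_r(y-b(\theta))$ and integrate over $y$ and $\theta$. The right side becomes a constant times the average risk of $f$ in the Gaussian model with noise level $c'r$. This proves (3.1).

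(ii) Let $\mathcal H=L^2(dx/q)$ and $F(\theta,\theta')=p_\theta-p_{\theta'}$. The functions $gq$ with $g$ bounded form a dense subspace of $\mathcal H$, and
$$F_g:=\langle F,gq\rangle=E_\theta g-E_{\theta'}g .$$

Fix $z\in\Theta^2$. The ring of analytic germs at $z$ is local and Noetherian; call its maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by all the $F_g$ is generated by finitely many of them, say $F_{g_1},\dots,F_{g_p}$.

For $u\in\mathcal H$, each finite jet of $\langle F,u\rangle$ at $z$ is a continuous linear function of $u$ with values in a finite-dimensional space. It is therefore also the jet of some $F_g$. Thus $\langle F,u\rangle\in\bigcap_l(\mathcal I+\mathfrak m^l)=\mathcal I$, by Krull's intersection theorem.

It follows that $\mathcal H$ is the union, over large integers $l$, of the closed convex symmetric sets
$$\Big\{u:\ |\langle F(z'),u\rangle|\le l\sum_j|F_{g_j}(z')|\ \text{ whenever }|z'-z|<1/l\Big\}.$$
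By Baire's theorem, one of them contains a ball about zero. Hence $\|F\|\le C\sum_j|F_{g_j}|$ near $z$.

Cover $\Theta^2$ by finitely many such neighbourhoods and collect the $g_j$ into one vector $g$. Since $p_{\theta'}\ge q$,
$$\mathrm{KL}(p_\theta\|p_{\theta'})\le\|p_\theta-p_{\theta'}\|_{\mathcal H}^2\le C|b(\theta)-b(\theta')|^2 .\tag{A.2}$$
Tensorization and data processing give Assumption 1(i) for both statistics. Hoeffding's inequality gives Assumption 1(ii) with $\hat b_n=\bar g_n$. ∎

### Three lemmas

Put $\Lambda(t)=\log(1+|t|)$. Let $\mathcal L$ be the smallest class of functions of finitely many real variables that contains the constants and coordinates and is closed under rational linear combinations, $\tau\mapsto|\tau|$ and $\tau\mapsto\Lambda(\tau)$. Its members are Lipschitz, and it is closed under composition, maxima and minima. Write $\approx$ for equality up to a uniformly bounded error.

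**Lemma 1.** *Let $\tau(s,t)\in\mathcal L$, with $t$ scalar. Let $h(s)$ be a nonnegative member of $\mathcal L$, or identically $\infty$. Put*
$$S(s)=\sup_{0\le t\le h(s)}\tau(s,t),\qquad I(s)=\log\Big(e^{S(s)}+\int_0^{h(s)}e^{\tau(s,t)}dt\Big).$$
*Each of $S$ and $I$ is either identically $\infty$ or $\approx$ a member of $\mathcal L$.*

*Proof.* The *depth* of an expression in a variable is the largest number of $\Lambda$'s enclosing an occurrence of that variable. A *cell* is an interval $\{p(s)+\epsilon x:0\le x\le\ell(s)\}$, where $p\in\mathcal L$, $\epsilon$ is a fixed sign, and $\ell$ is of the same kind as $h$. An expression of depth $D$ in $t$ is *prepared* on the cell if, there, it is $\approx$
$$F(x)=qx+G(s,\Lambda(x)),\qquad q\in\mathbb Q,\quad G\in\mathcal L.\tag{A.3}$$
Here $G$ must have depth less than $D$ in its last argument, or be free of that argument if $D=0$.

Given $x_1\in\mathcal L$ with $0\le x_1\le\ell$, we can *cut* the cell into three cells. The first is $[0,x_1/2]$, measured from $0$. The others are $[x_1/2,x_1]$ and $[x_1,\ell]$, both measured from $x_1$. On the second, $\Lambda(x)\approx\Lambda(x_1)$. On the third, $\Lambda(x)\approx\max\{\Lambda(x_1),\Lambda(x-x_1)\}$. So prepared expressions remain prepared after a cut.

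We claim that finitely many cuts prepare $\tau$, and we use induction on its construction. The variable $t$, expressions free of $t$, and linear combinations are immediate. It remains to prepare $|F|$ and $\Lambda(F)$ for $F$ as in (A.3).

If $q=0$, use $|G|$ and $\Lambda(G)$. Otherwise we may assume $q>0$. Since $G$ is Lipschitz and $|\Lambda(x')-\Lambda(x)|\le\Lambda(x'-x)$,
$$\tfrac q2(x'-x)-C\le F(x')-F(x)\le C(x'-x)\qquad(0\le x\le x').\tag{A.4}$$
Define the following members of $\mathcal L$:
$$w=(-G(s,0))_+,\qquad x_0=\big(-G(s,\Lambda(w))/q\big)_+,\qquad x_1=\min(x_0,\ell).$$

If $F(0)\ge0$, then $x_0=0$. Otherwise $F$ has a zero $x^*>0$, and (A.4) gives $1+x^*\asymp1+w$. Hence $\Lambda(x^*)\approx\Lambda(w)$, and so $x^*\approx x_0$. There are thus three possibilities: $x_1=0$ and $F(x_1)\ge0$; or $F(x_1)\approx0$; or $x_1=\ell$ and $F(x_1)\le C$. In each case, (A.4) gives, on $[0,\ell]$,
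$$|F(x)|\approx|F(x_1)|+\mathrm{sgn}(x-x_1)\{F(x)-F(x_1)\},$$
$$\Lambda(F(x))\approx\max\{\Lambda(F(x_1)),\Lambda(x-x_1)\}.$$
Cutting at $x_1$ prepares both expressions; on the first new cell we use $\Lambda(x-x_1)\approx\Lambda(x_1)$. This proves the claim.

Up to bounded errors, $S$ and $I$ are the maxima of their values over the cells. Consider a cell with $q\ne0$. If $\ell$ is finite, (A.4) shows that both values are $\approx\max\{F(0),F(\ell)\}$. If $\ell=\infty$, both are $\approx F(0)$ when $q<0$, and both are infinite when $q>0$.

On a cell with $q=0$, substitute $z=\Lambda(x)$. The value of $S$ becomes that for $G$ on $[0,\Lambda(\ell)]$. Up to a bounded error, the value of $I$ becomes that for $z+G$ on the same interval. Here we use that the integral of the exponential of a Lipschitz function over an interval of length at least one dominates a constant times its supremum. If $D=0$, the two values are $\approx G$ and $\approx G+\Lambda(\ell)$. If $D>0$, the depth has decreased, and induction on $D$ completes the proof. ∎

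Say that $f\ge0$ belongs to $\mathcal K$ if $\{f>0\}$ is subanalytic and, on that set,
$$\log f\approx\tau(\log g_1,\dots,\log g_p)$$
for some $\tau\in\mathcal L$ and positive subanalytic $g_i$. The class $\mathcal K$ contains the nonnegative subanalytic functions. It is closed under sums, products, minima, quotients and rational powers where these are defined. It is closed under $f\mapsto\log(2+f)$, since $\log\log(2+e^\tau)\approx\Lambda(\tau_+)$. It is also closed under definition by finitely many subanalytic cases: extend each $g_i$ by $1$ outside its piece and add the functions $\tau$.

**Lemma 2.** *Let $f(s,x)\in\mathcal K$ be measurable. Suppose that, for each $s$, the function $f(s,\cdot)$ is bounded with bounded support. Then $\sup_xf(s,x)$ and $\int f(s,x)\,dx$ belong to $\mathcal K$.*

*Proof.* By iteration, it suffices to treat scalar $x$. We use the preparation theorem of Lion and Rolin (1997), in the simultaneous form given by Cluckers and Miller (2011). It partitions the common domain of subanalytic functions $g_1,\dots,g_p$ into finitely many subanalytic graphs and bands over sets of values of $s$. On each band there is a subanalytic centre $\zeta(s)$ such that $x-\zeta(s)$ has constant nonzero sign and
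$$g_i(s,x)\asymp a_i(s)\,|x-\zeta(s)|^{q_i},$$
with $a_i$ subanalytic and $q_i$ rational.

A graph contributes nothing to the integral and a member of $\mathcal K$ to the supremum. On a band, $|x-\zeta|$ ranges over an interval $(u_1(s),u_2(s))$ with subanalytic endpoints.

Where $u_2\le2u_1$, the function $f$ is comparable to its value at the midpoint. The supremum is then comparable to that value, and the integral to $u_2-u_1$ times that value.

Elsewhere, substitute $|x-\zeta|=u_2e^{-t}$, treating $u_1=0$ as a separate case. The range of $t$ has length at least $\log2$, so the quantity $e^I$ in Lemma 1 is comparable to the integral. Lemma 1 now applies, with the $\log a_i$ and the logarithms of the positive endpoints as parameters. Our hypothesis excludes the infinite alternative. ∎

For finite measures $\nu,\nu'$ on $\mathbb R^N$ with bounded support, define the testing error
$$e(r)=\int\min(\nu*\phi_r,\ \nu'*\phi_r).$$
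Put $Q_x=x+[0,r)^N$, $a(x)=\nu(Q_x)$ and $a'(x)=\nu'(Q_x)$. Fix an integer $K>(N+1)/2$. When $a(x)>0$, define
$$u=\frac{|x-x'|}r,\qquad \rho=\frac{a'(x')}{a(x)},\qquad V=1+\frac{u^2}{\log(2+\rho)},$$
$$h(x)=\sup_{x'}\ \min\{a(x),a'(x')\}\,V^{-K}.$$
Put $h(x)=0$ otherwise. As a supremum of a Borel function over one argument, $h$ is universally measurable. Define $h'$ by exchanging $\nu$ and $\nu'$, and let $\gamma(r)=r^{-N}\int(h+h')\,dx$.

**Lemma 3.** *With constants depending only on $N$ and $K$,*
$$c\,e(r)\le\gamma(r)\le C\sum_{j\ge0}2^{-(2K-N-1)j}\,e(2^{j+2}r).$$

*Proof.* The quantity $\gamma(r)$ is the average of $\sum_x(h+h')(x)$ over translates of the lattice $r\mathbb Z^N$. We prove both bounds for each translate.

For the first bound, delete from $\nu$ each lattice cube $Q_x$ such that $a'(x')\ge a(x)e^{u^2/32}$ for some lattice point $x'$. Such a cube has $a(x)\le33^Kh(x)$. Make the symmetric deletion from $\nu'$, using the original masses. The error $e(r)$ falls by at most the deleted mass.

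For a remaining pair of cubes, $\sqrt{aa'}\le\min(a,a')e^{u^2/64}$. Also $\nu|_{Q_x}*\phi_r\le Ca(x)\phi_{2r}(\cdot-x)$, and similarly for $\nu'$. The minimum of two sums of nonnegative terms is at most the sum of the pairwise minima. Bounding each minimum by a geometric mean, the remaining error is at most
$$C\sum_{x,x'}\sqrt{aa'}\,e^{-u^2/32}\le C\sum_{x,x'}\min(a,a')\,e^{-u^2/64}\le C\sum_xh(x).$$

For the second bound, assign to each lattice point $x$ with $h(x)>0$ a point $x'$ that attains half the supremum. Consider those $x$ for which $4^j\le V<4^{j+1}$, and put $\sigma=2^{j+2}r$.

Let $\varepsilon_x=c(1+u)^{-N-1}$. If $p\in Q_{x'}$, then $1+u\asymp1+|x-p|/r$. So $\sum_x\varepsilon_x1_{Q_{x'}}\le1$ when $c$ is small, and therefore
$$e(\sigma)\ge\sum_x\int_{|y-x|\le\sigma}\min\big(\nu|_{Q_x}*\phi_\sigma,\ \varepsilon_x\nu'|_{Q_{x'}}*\phi_\sigma\big)\,dy\ge c\sum_x\min\big(a,\ \varepsilon_xa'e^{-u^2r^2/\sigma^2}\big).$$
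Since $u^2\le4^{j+1}\log(2+\rho)$, we have
$$e^{-u^2r^2/\sigma^2}\ge(2+\rho)^{-1/4},\qquad \varepsilon_x\ge c\,2^{-(N+1)j}(2+\rho)^{-1/4}.$$
Moreover, $\rho(2+\rho)^{-1/2}\ge c\min(1,\rho)$. Hence $\sum_x\min(a,a')\le C2^{(N+1)j}e(\sigma)$ over this group of points. Multiply by $2\cdot4^{-Kj}$ and sum over $j$. The same argument applies to $h'$. ∎

### Proof of Theorem 2

The quantity $M(r)$ is an infimum of integrals of nonnegative risk functions, so we may replace $\Pi$ by $\Pi_0$. The proof has three steps.

*Step 1: reduction to testing.* This step is a two-sided version of the idea of Ziv and Zakai (1969). For a bounded random variable $\xi$ with quantile function $F^{-1}$,
$$\iint_{s<t}\min\{P(\xi\le s),P(\xi\ge t)\}\,ds\,dt=\frac12\int_0^{1/2}\{F^{-1}(1-p)-F^{-1}(p)\}^2dp .$$
The right side lies between $\frac12E(\xi-\mathrm{med}\,\xi)^2$ and $E(\xi-\mathrm{med}\,\xi)^2$. It is thus within a factor two of $\mathrm{Var}\,\xi$.

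Apply this to the posterior law of $\psi$ in (2.2). We obtain
$$M(r)\asymp\iint_{s<t}e_{s,t}(r)\,ds\,dt\qquad(r>0),$$
where $e_{s,t}$ is the testing error for the images under $b$ of $\Pi|_{\{\psi\le s\}}$ and $\Pi|_{\{\psi\ge t\}}$. Let $\Gamma(r)=\iint_{s<t}\gamma_{s,t}(r)\,ds\,dt$ and $\kappa=2K-N-1$. Lemma 3 gives
$$cM(r)\le\Gamma(r)\le C\sum_{j\ge0}2^{-\kappa j}M(2^{j+2}r).\tag{A.5}$$

If $M(r)=O(r^Q)$ for every $Q$, Theorem 1 gives the first alternative. Otherwise, fix $Q>0$ for which this fails, and choose $K$ so that $\kappa>Q+1$.

*Step 2: the order of $\Gamma$.* As functions of $(x,s,t,r)$, the masses $a$ and $a'$ are integrals of subanalytic indicators over a bounded set. By Lemma 2 they belong to $\mathcal K$. The closure properties of $\mathcal K$ and Lemma 2 then show that $h$, $h'$ and finally $\Gamma$ belong to $\mathcal K$.

The set $\{\Gamma>0\}$ is subanalytic and accumulates at zero, so it contains an interval $(0,r_0)$. A positive subanalytic function of one variable is comparable near zero to a rational power. Hence $\log\Gamma(r)\approx\tau(L)$ for small $r$, where $L=\log(1/r)$ and $\tau\in\mathcal L$.

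For large $L$, every such $\tau$ is $\approx$ a finite rational combination of $L,\log L,\log_2L,\dots$. Indeed, up to bounded errors, these combinations are closed under $|\cdot|$ and $\Lambda$, as one sees from their leading terms. After decreasing $r_0$, we have
$$\Gamma(r)\asymp\Omega(r):=r^{2\lambda_0}\prod_{j=1}^J\{\log_j(1/r)\}^{\lambda_j}\qquad(r\le r_0),$$
with rational exponents. By (A.5), the boundedness of $M$ and the choice of $Q$, we have $0\le2\lambda_0\le Q$.

*Step 3: return to $M$.* The first inequality in (A.5) gives $M\le C\Omega$. More generally,
$$M(vr)\le Cv^{2\lambda_0+1}\Omega(r)\qquad(v\ge1,\ r\le r_0).$$
For $vr\le r_0$, this follows from the form of $\Omega$. For $vr>r_0$, it follows from $M\le C$ and $\Omega(r)\ge cr^{2\lambda_0+1}$.

Split the sum in (A.5) at $j_0$ and use the monotonicity of $M$:
$$c\,\Omega(r)\le CM(2^{j_0+2}r)+C2^{-(\kappa-2\lambda_0-1)j_0}\,\Omega(r).$$
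For a large fixed $j_0$, the last term is absorbed on the left. Since $\Omega(vr)\asymp\Omega(r)$ for each fixed $v$, we conclude that $M\asymp\Omega$. Theorem 1(i) now gives (3.2).

Suppose that $\psi(\theta)$ has infinite support, and pull $b$ and $\psi$ back to the set that parametrizes $\Pi_0$. By $C^1$ cell decomposition, there is a ball on which $b$ is Lipschitz and some partial derivative of $\psi$ is bounded away from zero. Otherwise $\psi$ would take finitely many values almost surely. Pair each point of a smaller ball with its translate by $r$ in that direction. The two-point bound gives $M(r)\ge cr^2$, so (3.2) holds with $\lambda_0\le1$.

Part (ii) follows from Theorem 1(ii), because a function analytic near a compact subanalytic set is subanalytic on that set. ∎

### Proof of Theorem 3

*The binding function.* Take $q(x)=\phi(|x|+B)$. Then $p_G\ge q$, and $\mu\mapsto\phi(\cdot-\mu)$ is entire with values in $L^2(dx/q)$. So Assumption 2 holds.

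Let $m(G)$ be the vector of the first $2k-1$ moments of $G$. These moments are expectations of Hermite polynomials under $p_G$. The Cauchy–Schwarz inequality and (A.2) give $|m(G)-m(G')|\le C|b(G)-b(G')|$.

Conversely, $b(G)=\int(g*\phi)\,dG$, and every derivative of $g*\phi$ is bounded. The Newton interpolant of $g*\phi$ at the $2k$ locations of $G$ and $G'$ therefore has bounded coefficients. This gives $|b(G)-b(G')|\le C|m(G)-m(G')|$.

Hence Assumption 1 holds with $m$ in place of $b$. For $\hat m_n$, take the moments of a mixture that minimizes $|b-\bar g_n|$.

*Upper bound.* We refine the interpolation method of Wu and Yang (2020). Put
$$D_G(t)=\min_i\prod_{j\ne i}\max(|\mu_i-\mu_j|,t),$$
and let $\rho=\rho(G)$ be the unique solution of $\rho D_G(\rho)^2=r$. Writing $\rho'=\rho(G')$, we claim that
$$W_1(G,G')\le C\Big(\rho+\rho'+\sqrt{\rho\rho'}\ |m(G)-m(G')|/r\Big).\tag{A.6}$$

Consider a gap between consecutive points of the combined set of locations, with length $t$ and midpoint $x$. List the locations as $z_1,\dots,z_{2k}$, starting with the two ends of the gap. Interpolate $1_{(-\infty,x)}$ at these points. For $l\ge2$, the $l$th Newton coefficient is
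$$\frac1{2\pi i}\int_{\mathrm{Re}\,z=x}\frac{dz}{\prod_{j\le l}(z-z_j)},$$
whose modulus is at most $t^{-1}\prod_{3\le j\le l}|x-z_j|^{-1}$. All coefficients of the interpolant are therefore at most $Ct/\prod_{j\le2k}|x-z_j|$ in modulus.

By considering the location of $G$ nearest to $x$, we get $\prod_j|x-\mu_j|\ge2^{-k}tD_G(t)$, and likewise for $G'$. Integrating the interpolant against $G-G'$ shows that the gap contributes at most
$$C|m(G)-m(G')|\big/\{D_G(t)D_{G'}(t)\}$$
to $W_1$. It also contributes at most $t$. If $t>\max(\rho,\rho')$, then $D_G(t)D_{G'}(t)\ge r/\sqrt{\rho\rho'}$. Summing over the gaps proves (A.6).

Now let $G'$ be a posterior draw, independent of $G$ given $T_n$. Put $U=|\hat m_n-m(G)|/r$ and $U'=|\hat m_n-m(G')|/r$. By (A.6) and the arithmetic–geometric mean inequality,
$$W_1(G,G')\le C\{\rho(1+U^2)+\rho'(1+U'^2)\}.$$
The pairs $(\rho,U)$ and $(\rho',U')$ have the same law, and $E[U^2|G]\le C$. By convexity, $EW_1(E[G|T_n],G)\le C\,E\rho$.

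Since $D_G(t)\ge t^{k-1}$, we have $\rho\le t_*:=r^{1/(2k-1)}$. For $p>1$, Markov's inequality and the bounded prior density give
$$\Pi(\rho>t)\le(r/t)^{p/2}\,E\,D_G(t)^{-p}\le C(r/t)^{p/2}\,t^{-(p-1)(k-1)}.$$
For $p$ close to one, this is integrable at zero. Integration over $(0,t_*)$ gives $E\rho\le Ct_*^k=Cn^{-k/(4k-2)}$.

*Lower bound.* We thicken the moment-matching family of Heinrich and Kahn (2018). At positive weights and distinct locations, $m$ is a local diffeomorphism, since its Jacobian is a nonzero multiple of a confluent Vandermonde determinant. So there is a smooth family $G_{u,v}$ of mean-zero mixing laws, indexed by a small box. Here $u$ lists the moments of orders $2,\dots,2k-2$, and $v$ is the moment of order $2k-1$.

Scale the locations by $t_*$ and translate them by $a\in[-B/2,B/2]$. In the coordinates $(a,u,v)$, the prior density is at least $ct_*^{k-1}$. For fixed $(a,u)$, changing $v$ to $v'$ changes $m$ by $O(r)$ and moves the mixing law by at least $ct_*|v-v'|$ in $W_1$.

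Pair each $v$ in the lower half of its range with its translate in the upper half, and apply the two-point bound. Every estimator has average risk at least $ct_*^k$. ∎

### Proof of Theorem 4

Let $\delta=\mu_{(2)}-\mu_{(1)}$, and let $w$ be the weight at $\mu_{(2)}$. Write $a$ for the mean of $G$, and put $v=w(1-w)\delta^2$ and $\gamma=(1-2w)\delta$. Then
$$\delta^2=\gamma^2+4v,\qquad \mu_{(1)}=a+\tfrac12(\gamma-\delta),\qquad \mu_{(2)}=a+\tfrac12(\gamma+\delta).\tag{A.7}$$
The variance of $G$ is $v$ and its third central moment is $s=v\gamma$. So Assumption 1 holds with $b=(a,v,s)$.

The Jacobian of $(\mu_{(1)},w,\delta)\mapsto(a,v,\gamma)$ is $\delta^2$. The prior density in the new coordinates is therefore $\asymp(\gamma^2+4v)^{-1}$ on its domain, where $|\gamma|\le2B$.

*Upper bound in (4.2).* Take $\tau=Cr\sqrt{\log n}$, with $C$ so large that $|\hat b_n-b|\le\tau$ with probability at least $1-1/n$. Put $\hat\gamma=\hat s/\hat v$ if $|\hat s|>(4B+1)\tau$ and $\hat v>0$, and put $\hat\gamma=0$ otherwise. Clip the estimates of $a$, $v$ and $\gamma$ to their ranges.

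Work on the event $|\hat b_n-b|\le\tau$. If the threshold is exceeded, then $v\ge2\tau$, $|\gamma|\ge4B\tau/v$ and $|\hat\gamma-\gamma|\le C\tau/v$. If it is not exceeded, the error is $|\gamma|\le C\tau/v$. In both cases, $|\hat\gamma-\gamma|\le C\min(|\gamma|,\tau/v)$. Now
$$\int_{-2B}^{2B}\frac{\min(\gamma^2,\tau^2/v^2)}{\gamma^2+4v}\,d\gamma\le C\min\big(1,\ \tau/v,\ \tau^2v^{-5/2}\big).$$
Splitting at $v=\tau^{2/3}$ shows that the integral of the right side over $v$ is $O(\tau\log(1/\tau))$. The squared errors in $a$ and $\sqrt v$ are $O(\tau)$. By (A.7), $\psi$ is Lipschitz in $(a,\sqrt v,\gamma)$, and the upper bound follows.

*Lower bound in (4.2).* Fix $|a|\le B/2$ and $v\in[r^{0.9},r^{0.8}]$, and reveal both to the statistician. An estimator of $\psi$ then yields an estimator $\hat\gamma$ of $\gamma=\mu_{(1)}+\mu_{(2)}-2a$.

Put $T=\epsilon r\sqrt{\log(1/r)}/v$. Then $T\to0$, and $T/\sqrt v\ge r^{-0.2}$ for large $n$. The integrals of the prior density over $\gamma\in[0,\sqrt v]$ and $\gamma\in[T/2,T]$ are $\asymp v^{-1/2}$ and $\asymp T^{-1}$, respectively. Let $E=\{\hat\gamma\ge T/4\}$.

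If $E$ has probability below $1/2$ throughout $[T/2,T]$, the risk integrated over $\gamma$ is at least $cT$.

Otherwise, $E$ has probability at least $1/2$ at some point of that interval. By (A.1), it then has probability at least $cr^{2A\epsilon^2}\ge cr^{0.2}$ throughout $[0,\sqrt v]$, provided that $\epsilon$ is small. The integrated risk is at least $cT^2v^{-1/2}r^{0.2}\ge cT$.

Integration over $a$ and $v$ gives $R_n\ge cr\{\log(1/r)\}^{3/2}$.

*Proof of (4.3).* We use the fact that a light, distant component can improve the fit to homogeneous data, which is familiar from homogeneity testing (Chen and Chen, 2001).

First let $X_i\sim N(0,1)$. Let $H_j$ be the monic Hermite polynomials, and let $f(x)=e^{Bx/2-B^2/8}-1$. Put
$$Z_j=r\sum_iH_j(X_i),\qquad Z_*=r\sum_if(X_i),\qquad S_n=\sum_{j\ge3}|Z_j|/j! .$$
The vector $(Z_1,Z_2,Z_*)$ has a nondegenerate normal limit, and $ES_n\le C$. Relative to $N(0,1)$, the mixing law $(1-r)\delta_0+r\delta_{B/2}$ has log likelihood ratio $Z_*-Ef^2/2+o_P(1)$.

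Now let $G$ be supported in $[-\epsilon,\epsilon]$, with moments $m_j$, and put $D=|(m_1,m_2)|$. Then
$$u_G:=p_G/\phi-1=\sum_{j\ge1}m_jH_j/j!,\qquad |m_j|\le\epsilon^{j-2}D\quad(j\ge3).$$
On $[-1,1]$ we have $u_G=m_1H_1+m_2H_2/2+O(\epsilon D)$, and $|u_G|\le1$ for small $\epsilon$.

Use $\log(1+u)\le u-\min(u^2,1)/4$, and apply the law of large numbers to the Gram matrix of $(H_1,H_2)1_{[-1,1]}$. With probability tending to one, every such $G$ has log likelihood ratio at most
$$\sqrt nD\,(|Z_1|+|Z_2|+\epsilon S_n)-c_1nD^2\le(|Z_1|+|Z_2|+\epsilon S_n)^2/(4c_1).$$
The constant $c_1$ is the same for all sufficiently small $\epsilon$.

The event $\{|Z_1|\le1,\ |Z_2|\le1,\ Z_*\ge9/(4c_1)+Ef^2/2+1\}$ has a positive limiting probability, say $2p$. Choose $\epsilon$ so that $P(\epsilon S_n>1)\le p/2$. For large $n$, with probability at least $p$, every MLE then has a location outside $[-\epsilon,\epsilon]$. By translation, the same statement holds about $a$ under $N(a,1)$, uniformly in $|a|\le B/2$.

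Finally, let the true mixture have mean $a$ and $\delta\le\sqrt r$. Its value of $b$ is within $Cr$ of $(a,0,0)$. By (A.1), the event just described still has probability at least $c$. On that event, the error of the MLE is at least $\epsilon/2$. These parameters have prior mass at least $c\sqrt r=cn^{-1/4}$. ∎

### Proof of Theorem 5

Put $\kappa=\omega/(1-\beta)$ and $z_{t0}=1$. Put $z_{tj}=y_{t-j}^2$ for $1\le j<t$, and $z_{tj}=0$ for $j\ge t$. Then
$$\sigma_t^2(\theta)=\sum_{j\ge0}a_j(\theta)z_{tj},\qquad a(\theta)=(\kappa,\alpha,\alpha\beta,\alpha\beta^2,\dots).$$

*Lower bound.* Let $\kappa$ range over a compact interval inside $(\omega_0,\omega_1)$, and let $\alpha\in[0,r]$ and $\beta\in[0,\beta_1]$, with $\beta_1$ small. Let $P_0$ be the law of $n$ independent $N(0,\kappa)$ variables. Since $\sigma_t^2\ge\kappa$, the chain rule gives
$$\mathrm{KL}(P_0\|P_{n,\theta})\le\tfrac14\sum_tE_0(\sigma_t^2/\kappa-1)^2\le Cn\alpha^2\le C.$$
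One of the events $\{\hat\beta\ge\beta_1/2\}$ and $\{\hat\beta\le\beta_1/2\}$ has $P_0$-probability at least $1/2$. By (A.1), the risk is at least $c$ for all $\alpha\le r$ and all $\beta$ in an interval of length $\beta_1/4$. Integration gives $R_n\ge cr$.

*Upper bound.* We use self-weighting, an idea of Ling (2007). Fix $\rho\in(1-\eta,1)$ and put $W_t=\sum_j\rho^jz_{tj}$, so that $\sigma_t^2\le CW_t$. Let $\tilde\theta$ minimize $\sum_t\{y_t^2-\sigma_t^2(\theta')\}^2/W_t^2$ over $\theta'\in\Theta$.

Let $\Delta$ be the distance between the first three coordinates of $a(\tilde\theta)$ and $a(\theta)$. Then $\alpha|\tilde\beta-\beta|\le2\Delta$. It follows that $a(\tilde\theta)-a(\theta)=\Delta v$ for some $v$ in
$$\mathcal V=\{v:\ v_0^2+v_1^2+v_2^2=1,\ \ |v_j|\le C(j+1)(1-\eta)^j\}.$$
This set is compact in the norm $\|v\|=\sum_j\rho^{-j}|v_j|$.

Put $\xi_t(v)=\sum_jv_jz_{tj}/W_t$ and $u_t=\sigma_t^2(e_t^2-1)/W_t$. Note that $|\xi_t(v)|\le\|v\|$. The definition of $\tilde\theta$, and Minkowski's inequality applied to the martingales $\sum_t\rho^jz_{tj}u_t/W_t$, give
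$$\Delta\sum_t\xi_t(v)^2\le2\Big|\sum_t\xi_t(v)u_t\Big|,\qquad E_\theta\sup_{v\in\mathcal V}\Big|\sum_t\xi_t(v)u_t\Big|^2\le Cn.\tag{A.8}$$
We show that $\inf_{\mathcal V}\sum_t\xi_t(v)^2\ge cn$ with probability at least $1-C/n$, uniformly in $\theta$.

First we control the weights. We have $E\sigma_t^2\le\omega_1/\eta$ and
$$\sigma_{t+1}\le\sqrt{\omega_1}+\sigma_t(\alpha e_t^2+\beta)^{1/2},\qquad E(\alpha e_t^2+\beta)^{1/2}\le\sqrt{1-\eta}.$$
So each of $\sum_t\sigma_t$ and $\sum_t|y_t|$ is bounded by $Cn$ plus a martingale of variance $O(n)$. Also $\sum_tW_t^{1/2}\le n+C\sum_t|y_t|$. With probability at least $1-C/n$, it follows that $W_t\le C$ for at least half of the dates.

Next fix $v\in\mathcal V$, and let $N_t=\sum_jv_jz_{tj}$. If $v_j=0$ for all $j\ge1$, then $|N_t|=1$. Otherwise let $j\ge1$ be the first index with $v_j\ne0$. For $t>j$, the variable $N_t$ equals $v_j\sigma_{t-j}^2e_{t-j}^2$ plus a term known at date $t-j-1$.

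Since $\sigma_{t-j}^2\ge\omega_0$ and $e_{t-j}^2$ has a continuous law, there is $c(v)>0$ such that $|N_t|\ge c(v)$ with conditional probability at least $0.9$. By Chebyshev's inequality for martingales, this happens for at least $0.8n$ dates, with probability at least $1-C(v)/n$.

Together, the two bounds give $\sum_t\xi_t(v)^2\ge c'(v)n$ outside an event of probability $C(v)/n$. Since $|\xi_t(v)-\xi_t(v')|\le\|v-v'\|$, such a bound holds on a neighbourhood of $v$. Compactness makes it uniform on $\mathcal V$.

As $\Delta$ is bounded, (A.8) now gives $E_\theta\Delta^2\le C/n$. Moreover, $|\tilde\theta-\theta|\le C\min(1,\Delta/\alpha)$. The CME has average risk no larger than that of $\tilde\theta$, so
$$R_n\le C\int_0^1\min\{1,(n\alpha^2)^{-1}\}\,d\alpha\le Cn^{-1/2}.\qquad∎$$
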